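# Oracle-optimal estimation error in reinforcement learning via Barrier Operation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Value estimation; Mean square error; Non-expansive operation; Adaptive estimation

## Abstract

Ensemble methods in reinforcement learning (RL) merge $n$ critics into one target value. The Reinforced Operation (RO) was shown to have a smaller Mean Square Error (MSE) than several earlier operations when the critics' errors are uniform. We propose the Barrier Operation (BO), which extends this comparison to all operations and to a large class of error distributions. For every symmetric log-concave noise and every $n$, the variance of BO is within a constant factor of the minimax risk of an oracle that knows the noise distribution. For large $n$, the same holds on a wider class containing heavy-tailed and U-shaped densities. Unlike the best existing adaptive estimator, BO is non-expansive, which is exactly the property that guarantees a unique fixed point of the ensemble Bellman equation. Under uniform errors, BO reduces the MSE in excess of the squared common bias from order $n^{-1}$ to the optimal order $n^{-2}$, and its dependence on the number of outliers is also optimal. Finally, we prove that no monotone operation has such a guarantee for all symmetric distributions, even against monotone competitors only.

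## 1. Introduction

Errors in the state-action value function (Q-function) are fed back through the Bellman update, so the accuracy of the target value limits the quality of the learned policy. A common remedy is to train several critics and merge their outputs. Averaged-DQN [1] averages them. TD3 [2] and Maxmin Q-learning [3] take a minimum, and TADD [4] mixes a minimum with an average. The quasi-median operation (QMO) [5] and Order Q-learning [6] select other order statistics.

Zhang et al. [7] introduced RO, which uses one or two central order statistics. Their main results (Theorems 3 and 4 there) compute its MSE for independent errors uniform on $[\lambda-\mu,\lambda+\mu]$ and compare it favorably with the minimum, TADD and QMO when $\mu\gg\lambda$. This MSE exceeds $\lambda^2$ by a term of order $\mu^2/n$. The classical midrange achieves order $\mu^2/n^2$, but a single outlier destroys it, and under Gaussian noise its variance has order $1/\ln n$. The difficulty is therefore to be accurate without knowing the noise.

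In statistics this is the problem of adaptive location estimation. Stone [8] solved it asymptotically at the $\sqrt n$ scale. Kao et al. [9] obtained faster rates for compactly supported noise. Compton and Valiant [10] matched the oracle rate up to logarithms for mixtures of boundedly many symmetric log-concave densities. The closest work is that of Wang and Gao [11]. For each prescribed confidence level, they match the oracle rate up to constants for all symmetric unimodal densities with non-decreasing hazard rate.

The estimator of [11] averages symmetric pairs of order statistics with weights learned from a hold-out sample. Such a rule is not Lipschitz: a fixed change in the weights has an arbitrarily large effect when the other values are spread out. This matters in RL, where the operation is iterated and non-expansiveness is the standard condition for convergence [3,12,13]. RO is non-expansive but not adaptive. We show that both properties can be had together. Our contributions are as follows:

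- We design BO and prove that it is non-expansive (Lemma 1), so its ensemble Bellman operator is a contraction (Theorem 1).
- Our main result is that BO attains the oracle MSE up to a constant factor, with no confidence parameter, on a class strictly larger than that of [11] (Theorem 2). To our knowledge, no non-expansive operation was known to do this even for symmetric log-concave noise.
- In the model of [7] with $\lambda\le\mu/6$, BO has a strictly smaller MSE than RO for every $n\ge2$ (Theorem 3). Its error under outliers has the optimal order (Theorem 4).
- We prove that some restriction on the noise is necessary (Theorem 5).

## 2. Preliminaries

We consider a finite Markov Decision Process with discount factor $\gamma\in[0,1)$, optimal Q-function $Q^*$, and $V^*(s)=\max_aQ^*(s,a)$.

### 2.1. Ensemble targets

An *operation* is a measurable map $T:\mathbb R^n\to\mathbb R$, where $n\ge2$. Value-based methods use the target

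$$y=r+\gamma\max_{a'}T\big(Q_1(s',a'),\dots,Q_n(s',a')\big),$$

and Actor-Critic methods take $a'$ from the actor.

We call $T$ *monotone* if it is non-decreasing in each coordinate and $T(x+t\mathbf 1)=T(x)+t$ for all real $t$. Since $x\le y+\|x-y\|_\infty\mathbf 1$, a monotone operation is *non-expansive*:

$$|T(x)-T(y)|\le\|x-y\|_\infty .$$

For maps that commute with translations, the two properties are equivalent [14]. We call $T$ *odd* if $T(-x)=-T(x)$. An odd monotone operation lies between $\min_ix_i$ and $\max_ix_i$.

Write $x_{(1)}\le\dots\le x_{(n)}$ for the ordered values and $N=n+1$. Then $\mathrm{RO}(x)=(x_{(\lfloor n/2\rfloor)}+x_{(\lceil n/2\rceil)})/2$.

### 2.2. Estimation MSE in RL

At a fixed state-action pair, the critics are

$$Q_i=Q^{true}+\lambda+\xi_i,\qquad i=1,\dots,n,$$

where $\lambda$ is a common bias and the $\xi_i$ are independent with a distribution $F$ symmetric about $0$. In [7], $F$ is uniform on $[-\mu,\mu]$. We set $MSE(T)=E[(T(Q_1,\dots,Q_n)-Q^{true})^2]$. For an odd monotone $T$, symmetry gives

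$$MSE(T)=\lambda^2+Var(T),\qquad Var(T)=E[T(\xi)^2]. \tag{1}$$

Our benchmark is the *oracle risk*

$$R_n=R_n(F)=\inf_T\ \sup_{\theta\in\mathbb R}E\big[(T(\theta\mathbf 1+\xi)-\theta)^2\big].$$

The infimum is over all operations, including those designed for $F$. Averaging over the biases $\pm\lambda$ with $\theta$ fixed shows that every operation has

$$\sup_{Q^{true},\ \pm\lambda}MSE(T)\ge\lambda^2+R_n. \tag{2}$$

Thus the term $\lambda^2$ cannot be removed without outside knowledge of $\lambda$.

### 2.3. Noise distributions

Suppose that $F$ is symmetric and has a density $f$ that is positive and continuous on $\{0<F<1\}$. Let

$$\varphi=F^{-1},\qquad d(v)=v\varphi'(v)=\frac{v}{f(\varphi(v))}.$$

For $\Lambda\ge1$, we write $F\in\mathcal F_\Lambda$ if

$$(v/w)^\Lambda\le d(v)/d(w)\le(w/v)^\Lambda\qquad(0<v\le w\le1/2). \tag{3}$$

This is a form of the Csörgő–Révész condition [15].

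Let $\mathcal H$ be the class of such $F$ that are unimodal with non-decreasing hazard rate. This is the class of [11], and it contains all symmetric log-concave densities. For $F\in\mathcal H$, the function $d(v)$ is non-decreasing and $d(v)/v$ is non-increasing, so $\mathcal H\subset\mathcal F_1$. The inclusion is strict: the Cauchy law has $d(v)=\pi v/\sin^2\pi v$ and lies in $\mathcal F_1$. The U-shaped arcsine law has $d(v)=\pi v\sin\pi v$ and lies in $\mathcal F_2$.

Throughout, $c,C>0$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\Lambda$, unless indicated otherwise.

## 3. The proposed method

We first construct BO, then prove convergence of its Bellman iteration, and finally analyze its MSE.

### 3.1. Barrier Operation

Fix an odd monotone *base operation* $T_0$, such as the midrange, the mean or the median, and a number $\kappa\in\{1,2,4,\dots\}$. Neither depends on $F$ or $\Lambda$. Let $\mathcal K$ be the set of powers of two in $[\kappa,n/8]$. For $k\in\mathcal K$ define

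$$l_k=\frac{x_{(k)}+x_{(N-2k)}}2,\qquad u_k=\frac{x_{(2k)}+x_{(N-k)}}2 .$$

Then $l_k\le u_k$, and both are monotone operations.

For $K\in\mathcal K$, let $\bar l=\max_{k\ge K}l_k$ and $\bar u=\min_{k\ge K}u_k$, with $k$ ranging over $\mathcal K$. If $\bar l\ge\bar u$, set $I_K=\{(\bar l+\bar u)/2\}$. Otherwise, for $\bar l<t<\bar u$, put

$$p_k=\frac1{t-l_k},\qquad q_k=\frac1{u_k-t},$$

$$G_K(t)=\sum_{k\ge K}k(p_k-q_k),\qquad V_K(t)=\sum_{k\ge K}k(p_k^2+q_k^2),$$

and define

$$I_K=\Big\{t\in(\bar l,\bar u):\ |G_K(t)|\le\tfrac12\sqrt{KV_K(t)}\Big\}. \tag{4}$$

Lemma 1 shows that $I_K$ is a closed interval. Finally, let

$$m=\max\{1,\lfloor n/2-\kappa\sqrt n\ln n\rfloor\},\qquad I_*=[x_{(m)},x_{(N-m)}].$$

**Algorithm 1** Barrier Operation.

1. Set $t\leftarrow T_0(x)$.
2. For $K\in\mathcal K$ in increasing order, replace $t$ by its projection onto $I_K$.
3. Return $\mathrm{BO}(x)$, the projection of $t$ onto $I_*$.

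All iterates lie in $[x_{(1)},x_{(n)}]$, so step 3 has no effect when $m=1$.

The functions $G_K$ and $-V_K$ are the first two derivatives of the logarithmic barrier $\sum_{k\ge K}k\ln[(t-l_k)(u_k-t)]$. Hence $I_K$ is a neighborhood of a weighted analytic center, as in interior-point methods [16]. Near this center, level $k$ typically receives a weight of order $k/(u_k-l_k)^2$. Dyadic levels with weights of this order are due to Wang and Gao [11], and the barrier produces them while preserving monotonicity. Merging intervals of increasing confidence follows Lepski [17] and Devroye et al. [18].

**Lemma 1.** *Each $I_K$ is a closed interval whose endpoints are monotone operations. If $\bar l<\bar u$, its length satisfies*

$$|I_K|^2\le\frac K2\Big(\sum_{k\ge K}\frac k{(u_k-l_k)^2}\Big)^{-1}. \tag{5}$$

*BO is odd and monotone, and therefore non-expansive.*

**Proof.** Suppose that $\bar l<\bar u$, and let $H_\pm=G_K\pm\frac12\sqrt{KV_K}$. Since $\sqrt k\,p_k\le\sqrt{V_K}$, $\sqrt k\,q_k\le\sqrt{V_K}$ and $K\le k$, we have

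$$\partial H_\pm/\partial p_k\ge k/2,\qquad\partial H_\pm/\partial q_k\le-k/2 .$$

Thus each $H_\pm$ decreases strictly in $t$, from $+\infty$ to $-\infty$, and increases in every $l_k$ and $u_k$. The set $I_K$ is the closed interval between the zeros of $H_-$ and $H_+$.

Let $x\le x'$, and use primes for quantities computed from $x'$. Then $l_k\le l_k'$ and $u_k\le u_k'$. Let $z,z'$ be corresponding endpoints of $I_K,I_K'$. There are four cases.

- If $\bar l\ge\bar u$ and $\bar l'\ge\bar u'$, then $z\le z'$ by definition.
- If $\bar l<\bar u$ and $\bar l'\ge\bar u'$, then $z<\bar u\le\bar u'\le z'$.
- If $\bar l\ge\bar u$ and $\bar l'<\bar u'$, then $z\le\bar l\le\bar l'<z'$.
- In the remaining case, suppose that $z'<z$. Then $\bar l\le\bar l'<z'<z<\bar u\le\bar u'$. The relevant function $H$ satisfies $0=H(z';x')\ge H(z';x)>H(z;x)=0$, a contradiction.

The construction commutes with translations, and $I_K(-x)=-I_K(x)$. The projection $\max\{L,\min\{t,U\}\}$ is non-decreasing in $L$, $t$ and $U$. Hence BO is odd and monotone.

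For (5), differentiate in $t$. We have $\dot G_K=-V_K$ and

$$|\dot V_K|\le2\sum_{k\ge K}k(p_k^3+q_k^3)\le2V_K^{3/2}/\sqrt K .$$

On $I_K$ it follows that

$$\frac{\mathrm d}{\mathrm dt}\frac{G_K}{\sqrt{V_K}}\le-\sqrt{V_K}+\frac{|G_K|}{\sqrt K}\le-\frac12\sqrt{V_K}.$$

The ratio $G_K/\sqrt{V_K}$ drops by $\sqrt K$ across $I_K$, so $|I_K|^2\le4K/\inf V_K$. Now use $p_k^2+q_k^2\ge8/(u_k-l_k)^2$. □

### 3.2. Convergence of Barrier Q-iteration

The convergence argument of [7, Theorem 1] gives all critics the same target. It uses only that the operation lies between the smallest and largest critic, so it applies equally to BO.

Critics with independent errors, however, are fitted to different data. Let critic $i$ have its own rewards $r_i$ and transition kernel $P_i$, and define

$$(\mathcal BQ)_i(s,a)=r_i(s,a)+\gamma\sum_{s'}P_i(s'|s,a)\max_{a'}T\big(Q_1(s',a'),\dots,Q_n(s',a')\big).$$

In the next theorem, the contraction argument is standard [12]. The converse is in the spirit of the multiple fixed points of the Boltzmann operator [13].

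**Theorem 1.** *The operator $\mathcal B$ has a unique fixed point for all finite models $(r_i,P_i)$ and all $\gamma<1$ if and only if $T$ is non-expansive. For $T=\mathrm{BO}$, its iterates converge at rate $\gamma$ to this fixed point $Q^\infty$, and*

$$\|\mathrm{BO}(Q^\infty)-Q^*\|_\infty\le\frac{\|\mathrm{BO}(Z)\|_\infty}{1-\gamma},\qquad Z_i=r_i+\gamma P_iV^*-Q^* .$$

**Proof.** If $T$ is non-expansive, then $\mathcal B$ is a $\gamma$-contraction in the maximum norm.

For BO, let $D=\|\mathrm{BO}(Q^\infty)-Q^*\|_\infty$. The fixed-point equation gives $\|Q_i^\infty-Q^*-Z_i\|_\infty\le\gamma D$. Lemma 1 then gives $D\le\|\mathrm{BO}(Z)\|_\infty+\gamma D$.

Conversely, suppose that $\Delta=T(y)-T(x)>\|y-x\|_\infty$. Put $\gamma=\|y-x\|_\infty/\Delta$, and choose $\rho_i\in[0,1]$ with $\gamma(2\rho_i-1)\Delta=y_i-x_i$. Take two states and one action. In model $i$, the state stays unchanged with probability $\rho_i$, and both states have reward

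$$x_i-\gamma[\rho_iT(x)+(1-\rho_i)T(y)].$$

Placing $x$ at one state and $y$ at the other gives a fixed point. Exchanging them gives a second one. □

### 3.3. Estimation MSE reduction via Barrier Operation

We need three lemmas, in which $F\in\mathcal F_\Lambda$. Put $d_k=d(k/N)$ and $d_*=d(1/2)$. For a power of two $K\le n/8$, define

$$J_K=\sum_{K\le k\le n/8}\frac k{d_k^2},$$

where $k$ runs over powers of two. For $F\in\mathcal H$, the connection between sums of this type and the Hellinger distance was established in [11]. Lemma 2 proves the direction we need on $\mathcal F_\Lambda$.

**Lemma 2.** *For $n\ge8$,*

$$\frac1{J_1}\le CR_n,\qquad\frac K{J_K}\le\frac{3K^{2\Lambda}}{J_1},\qquad d_*^2\le\frac{2n^{2\Lambda}}{J_1}.$$

*Moreover, $d_*^2\le Cn^{2\Lambda}R_n$ for every $n$.*

**Proof.** Let $h=\min\{F,1-F\}$ and $a=1/(256n)$. Let $\chi$ equal $0$ on $[0,a]$, equal $1$ on $[2a,1/2]$, and be linear in between. The function $g=\chi(h)\sqrt f$ is Lipschitz with compact support, and $\|\sqrt f-g\|_2^2\le4a$.

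Since $f=h/d(h)$, condition (3) gives $|f'|\le(\Lambda+1)f^2/h$ almost everywhere on $\{h>0\}$. Therefore $|g'|\le Cf^{3/2}h^{-1}\mathbf 1\{h\ge a\}$. Substituting $v=h$, splitting into dyadic intervals and using (3), we obtain

$$\|g'\|_2^2\le C\int_a^{1/2}\frac{\mathrm dv}{d(v)^2}\le\frac{CJ_1}n .$$

For $t=c/\sqrt{J_1}$ with $c$ small, it follows that

$$\big\|\sqrt f-\sqrt{f(\cdot-t)}\big\|_2\le4\sqrt a+t\|g'\|_2\le\frac1{2\sqrt n}.$$

The square of this distance is subadditive over products, and the distance bounds total variation. So the two $n$-sample laws have total variation distance at most $1/2$. Since $T^2+(T-t)^2\ge t^2/2$, every operation has risk at least $t^2/8$ at $\theta=0$ or at $\theta=t$. This is Le Cam's two-point argument, and it proves the first inequality.

For $k<K$, condition (3) gives $k/d_k^2\le(K/k)^{2\Lambda-1}K/d_K^2$. Summing yields $J_1\le3K^{2\Lambda-1}J_K$. Similarly, $d_k\ge d_*(2k/N)^\Lambda$ yields $J_1\le2n^{2\Lambda}/d_*^2$. The last claim follows for $n\ge8$, and for $n<8$ we use $R_n\ge R_8$. □

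The next lemma is the central estimate. Its failure probability does not depend on the number of levels, which is why no logarithm is lost.

**Lemma 3.** *There is $c_0=c_0(\Lambda)>0$ with the following property. For each $K\in\mathcal K$ there is an event $\Omega_K$ with $P(\Omega_K^c)\le Ce^{-cK}$ on which every vector $x$ that differs from $\xi$ in at most $c_0K$ coordinates satisfies*

$$0\in I_K(x),\qquad|I_K(x)|^2\le CK/J_K .$$

**Proof.** *Step 1: the event.* Let $X_1,\dots,X_N$ be independent standard exponential variables, and put

$$A_k=\sum_{i\le k}X_i,\qquad B_k=\sum_{i\le k}X_{N+1-i},\qquad\Gamma=A_N .$$

By the representation of uniform order statistics [19] and the symmetry of $F$, we may take $\xi_{(k)}=\varphi(A_k/\Gamma)$ and $\xi_{(N-k)}=-\varphi(B_k/\Gamma)$.

Let $\eta>0$ be small, to be fixed at the end. Constants without a subscript $\eta$ do not depend on it. Let $\mathcal D$ be the set of powers of two in $[K,n/4]$, and set

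$$\nu=\lfloor\eta K/4\rfloor,\qquad y_k=\eta K(k/K)^{1/4},\qquad\epsilon_k=\sqrt{y_k/k}\le\sqrt\eta .$$

We require, for all $k\in\mathcal D$,

$$\begin{gathered}|A_k/k-1|,\ |B_k/k-1|,\ |\Gamma/N-1|\le\epsilon_k,\\ A_{k+\nu}-A_{k-\nu}\le y_k,\qquad B_{k+\nu}-B_{k-\nu}\le y_k.\end{gathered} \tag{6}$$

Chernoff's bound gives $P(|A_j/j-1|>\epsilon)\le2e^{-j\epsilon^2/4}$ for $\epsilon\le1$. Since $2\nu\le y_k/2$, a sum of $2\nu$ exponentials exceeds $y_k$ with probability at most $2^{2\nu}e^{-y_k/2}\le e^{-y_k/8}$. Thus (6) fails with probability at most

$$8\sum_{j\ge0}\exp(-\eta K2^{j/4}/8)\le C_\eta e^{-\eta K/8}.$$

*Step 2: linearization.* Assume (6), and let $x$ differ from $\xi$ in at most $\nu$ coordinates. For $k\in\mathcal D$ we have $\xi_{(k-\nu)}\le x_{(k)}\le\xi_{(k+\nu)}$. Hence $x_{(k)}=\varphi\big((k/N)(1+\delta)\big)$ with

$$\delta=A_k/k-\Gamma/N+O(\epsilon_k^2)=O(\epsilon_k).$$

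For $v\le1/4$ and $|\delta|\le1/2$, condition (3) gives

$$\varphi(v(1+\delta))-\varphi(v)=\int_0^\delta\frac{d(v(1+z))}{1+z}\,\mathrm dz=d(v)\big(\delta+O(\delta^2)\big).$$

Applying this to both tails, we get

$$\begin{aligned}x_{(k)}&=\varphi(k/N)+d_k\big[A_k/k-\Gamma/N+O(\epsilon_k^2)\big],\\ -x_{(N-k)}&=\varphi(k/N)+d_k\big[B_k/k-\Gamma/N+O(\epsilon_k^2)\big].\end{aligned} \tag{7}$$

Now let $k\in\mathcal K$ with $k\ge K$, and put $\Delta_k=\varphi(2k/N)-\varphi(k/N)$. By (3), $\Delta_k\asymp d_k\asymp d_{2k}$. Since $\epsilon_{2k}\le\epsilon_k$, equation (7) gives

$$-2l_k=\Delta_k(1+O(\epsilon_k)),\qquad2u_k=\Delta_k(1+O(\epsilon_k)).$$

For small $\eta$, it follows that $\bar l<0<\bar u$, that $u_k-l_k\asymp d_k$, and that $V_K(0)\asymp J_K$. The length bound now follows from (5).

At $t=0$ we have $p_k-q_k=(u_k+l_k)/(-l_ku_k)$. In the numerator, the terms of (7) involving $\varphi$ and $\Gamma$ cancel. Hence

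$$k(p_k-q_k)=\frac{2d_k(A_k-B_k)+d_{2k}(A_{2k}-B_{2k})}{\Delta_k^2}+O(y_k/d_k).$$

Because $1/d_k\le\sqrt{J_K/k}$, the remainders sum to at most

$$C\eta\sqrt{KJ_K}\sum_{j\ge0}2^{-j/4}.$$

Therefore

$$G_K(0)=Y+O\big(\eta\sqrt{KJ_K}\big),\qquad Y=\sum_{k\in\mathcal D}\alpha_k(A_k-B_k), \tag{8}$$

where the $\alpha_k$ are deterministic and $0\le\alpha_k\le C/d_k$. In particular, $\sum_{k\in\mathcal D}k\alpha_k^2\le CJ_K$.

*Step 3: concentration.* We bound $Y$ without conditioning on (6). Write

$$Y=\sum_{i\le n/4}\beta_i(X_i-X_{N+1-i}),\qquad\beta_i=\sum_{k\in\mathcal D,\ k\ge i}\alpha_k .$$

The summands are independent. By Cauchy–Schwarz, $\max_i\beta_i\le C\sqrt{J_K/K}$. The matrix $\min(k,k')/\sqrt{kk'}$, indexed by powers of two, has bounded row sums. Thus

$$\sum_i\beta_i^2=\sum_{k,k'\in\mathcal D}\min(k,k')\alpha_k\alpha_{k'}\le C\sum_{k\in\mathcal D}k\alpha_k^2\le CJ_K .$$

For $|\tau|\le c\sqrt{K/J_K}$, we obtain

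$$E[e^{\tau Y}]=\prod_i(1-\tau^2\beta_i^2)^{-1}\le e^{C\tau^2J_K}.$$

Taking $|\tau|$ to be a small multiple of $\eta\sqrt{K/J_K}$ gives $P(|Y|>\eta\sqrt{KJ_K})\le2e^{-c\eta^2K}$.

Let $\Omega_K$ be the event that (6) holds and $|Y|\le\eta\sqrt{KJ_K}$. On this event, (8) gives $|G_K(0)|\le C\eta\sqrt{KV_K(0)}$. Fix $\eta=\eta(\Lambda)$ small enough that $C\eta\le1/2$. Then $0\in I_K$ by (4), and we take $c_0=\eta/4$. □

The last lemma controls BO on the rare events where the intervals fail.

**Lemma 4.** *Let $W_j$ be the $j$-th largest of $|\xi_1|,\dots,|\xi_n|$. If $x$ differs from $\xi$ in at most $\nu<m$ coordinates, then $|\mathrm{BO}(x)|\le W_{m-\nu}$. Moreover:*

1. *If $j\ge5\Lambda$, then $E[W_j^4]\le5(en/j)^{4\Lambda}d_*^4$.*
2. *If $F\in\mathcal H$, then $E[W_j^4]\le24nd_*^4$ for every $j$.*

**Proof.** The first claim follows from $I_*(x)\subset[\xi_{(m-\nu)},\xi_{(N-m+\nu)}]$.

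For $v\le1/2$, condition (3) gives

$$|\varphi(v)|=\int_v^{1/2}\frac{d(w)}w\,\mathrm dw\le d_*(2v)^{-\Lambda}.$$

Thus $P(|\xi_1|>yd_*)\le y^{-1/\Lambda}$. Put $y_0=(en/j)^\Lambda$. For $j\ge5\Lambda$ and $y\ge y_0$,

$$P(W_j>yd_*)\le\binom njy^{-j/\Lambda}\le(y_0/y)^5 .$$

Integrating proves item 1.

If $F\in\mathcal H$, then $d\le d_*$, so $|\varphi(v)|\le d_*\ln(1/(2v))$. Hence $E[W_j^4]\le nE[\xi_1^4]\le24nd_*^4$. □

We can now prove the main result.

**Theorem 2.** *Suppose either that $F\in\mathcal H$, $\Lambda=1$ and $n\ge2$, or that $F\in\mathcal F_\Lambda$ and $n$ is large enough that $m\ge5\Lambda$. Then, for every base operation $T_0$,*

$$\lambda^2+R_n(F)\le MSE(\mathrm{BO})\le\lambda^2+C_{\Lambda,\kappa}R_n(F), \tag{9}$$

*where $C_{\Lambda,\kappa}$ depends only on $\Lambda$ and $\kappa$. In addition,*

$$MSE(\mathrm{BO})\le MSE(T_0)+Ce^{-c\kappa}R_n(F). \tag{10}$$

**Proof.** By (1) it suffices to study $E[\mathrm{BO}(\xi)^2]$. The lower bound holds by the definition of $R_n$.

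Let $\mathcal E$ be the union of the following two events:

- $\Omega_{\max\mathcal K}^c$, included if $\mathcal K\ne\emptyset$;
- $\{0\notin I_*\}$, included if $m>1$.

Since $\max\mathcal K>n/16$, Lemma 3 and Hoeffding's inequality give

$$P(\mathcal E)\le Ce^{-cn}\mathbf 1\{n\ge8\kappa\}+2e^{-2\kappa^2\ln^2n}. \tag{11}$$

Lemmas 2 and 4 give $E[W_m^4]^{1/2}\le Cn^{4\Lambda}R_n$. By Cauchy–Schwarz,

$$E[\mathrm{BO}^2;\mathcal E]\le Cn^{4\Lambda}P(\mathcal E)^{1/2}R_n\le Ce^{-c\kappa}R_n. \tag{12}$$

In the last step, half of each exponent absorbs $n^{4\Lambda}$, and the other half is at least $c\kappa$.

Projection onto an interval containing $0$ never increases $|t|$. If $\mathcal K=\emptyset$, then $|\mathrm{BO}|\le|T_0|$ outside $\mathcal E$, which proves (10). In this case $n<8\kappa$, so (9) follows from $E[W_m^2]\le Cn^{4\Lambda}R_n$.

Now let $\mathcal K\ne\emptyset$. Outside $\mathcal E$, let $K^*$ be the least $K\in\mathcal K$ such that $\Omega_{K'}$ holds for all $K'\ge K$ in $\mathcal K$. The interval $I_{K^*}$ contains $0$, and no later projection increases $|t|$. By Lemmas 2 and 3,

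$$\mathrm{BO}^2\le|I_{K^*}|^2\le C(K^*)^{2\Lambda}R_n .$$

If $K^*=K>\kappa$, then $\Omega_{K/2}$ fails. Therefore

$$E[\mathrm{BO}^2;\mathcal E^c,K^*>\kappa]\le CR_n\sum_{K>\kappa}K^{2\Lambda}e^{-cK}\le Ce^{-c\kappa}R_n. \tag{13}$$

If $K^*=\kappa$, then no projection increases $|t|$, so also $|\mathrm{BO}|\le|T_0|$. Hence

$$E[\mathrm{BO}^2;\mathcal E^c,K^*=\kappa]\le\min\{C\kappa^{2\Lambda}R_n,\ Var(T_0)\}. \tag{14}$$

Adding (12), (13) and (14) proves both claims. □

By (2) and (9), no operation improves on the worst-case MSE of BO by more than a constant factor, even if it is designed for $F$ and is not required to be non-expansive. With $\kappa=1$, this factor is an absolute constant over all symmetric log-concave noise and all $n$.

The proof also gives, for every $K\in\mathcal K$,

$$P\big(|\mathrm{BO}(\xi)|>C\sqrt{K/J_K}\big)\le Ce^{-cK}+2e^{-2\kappa^2\ln^2n}.$$

The last term disappears if step 3 of Algorithm 1 is omitted. For $K\asymp\ln(1/\delta)$, the radius is the multiscale rate of [11], obtained here by one operation for all confidence levels.

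We next return to the model of [7].

**Theorem 3.** *Let $T_0$ be the midrange, and let $\kappa$ be at least a suitable absolute constant. If the errors are uniform on $[\lambda-\mu,\lambda+\mu]$, then for every $n\ge2$,*

$$MSE(\mathrm{BO})\le\lambda^2+\frac{2.2\,\mu^2}{(n+1)(n+2)}.$$

*Consequently, $MSE(\mathrm{BO})<MSE(\mathrm{RO})$ for every $n\ge2$ and $0\le\lambda\le\mu/6$.*

**Proof.** The order statistics of the uniform law on $[-\mu,\mu]$ satisfy [19]

$$E[\xi_{(i)}]=\frac{(2i-N)\mu}N,\qquad Cov(\xi_{(i)},\xi_{(j)})=\frac{4\mu^2i(N-j)}{N^2(n+2)}\quad(i\le j).$$

Thus $Var(T_0)=2\mu^2/((n+1)(n+2))$. Since $R_n\le Var(T_0)$, the first claim follows from (10) once $Ce^{-c\kappa}\le0.1$.

By the same formulas, $\mathrm{RO}(\xi)$ has mean $-\mu/N$. Its variance is $n\mu^2/N^2$ for even $n$ and $(n^2+n-1)\mu^2/(N^2(n+2))$ for odd $n$. Hence

$$MSE(\mathrm{RO})=\lambda^2-\frac{2\lambda\mu}{n+1}+\begin{cases}\mu^2/(n+1),&n\text{ even},\\ \mu^2/(n+2),&n\text{ odd}.\end{cases} \tag{15}$$

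For $\lambda\le\mu/6$, the quantity $(n+1)(n+2)(MSE(\mathrm{RO})-\lambda^2)/\mu^2$ is at least $(2n+4)/3$ for even $n$ and at least $(2n+1)/3$ for odd $n$. In both cases it is at least $7/3>2.2$. □

For odd $n$, (15) corrects Equation (7) of [7], whose value is slightly larger. We have compared BO with the smaller value.

Increasing $\kappa$ replaces $2.2$ by any number above $2$. No number below $2$ is possible, because the midrange is the Pitman estimator of the uniform location family and is therefore minimax [20].

A further merit of RO is its resistance to outliers. By Lemma 4, BO stays bounded under $m-1=n/2-O(\kappa\sqrt n\ln n)$ outliers, asymptotically the same fraction as RO. The next theorem quantifies the error.

**Theorem 4.** *Let $F\in\mathcal F_1$, $n\ge n_0(\kappa)$ and $0\le\nu\le n/4$. An adversary sees $\theta\mathbf 1+\xi$ and changes at most $\nu$ coordinates, producing $x$. Then BO, which does not use $\nu$, satisfies*

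$$E[(\mathrm{BO}(x)-\theta)^2]\le C_\kappa(\nu+1)^2R_n(F).$$

*For uniform noise the bound has order $\mu^2(\nu+1)^2/n^2$, and no operation achieves a smaller order in the worst case.*

**Proof.** Take $\theta=0$. Choose $n_0$ so that $m\ge3n/8$ and $n/8\ge\max\{5,\kappa\}$ for all $n\ge n_0$. Then $m-\nu\ge n/8$, and Lemmas 2 and 4 give

$$E[\mathrm{BO}(x)^4]^{1/2}\le Cd_*^2\le Cn^2R_n .$$

This proves the bound if $\nu>c_0\max\mathcal K$, since then $\nu\ge cn$.

Otherwise, let $K_1\le C(\kappa+\nu)$ be the least $K\in\mathcal K$ with $c_0K\ge\nu$. Put

$$z=\varphi(1/2+\nu/n)\le Cd_*\nu/n\le C\nu\sqrt{R_n}.$$

By Hoeffding's inequality, $\xi_{(m+\nu)}\le z$ and $\xi_{(N-m-\nu)}\ge-z$ except with probability at most $2e^{-2\kappa^2\ln^2n}$. When both hold, $I_*(x)$ meets $[-z,z]$. The last projection then maps $t$ to a point of absolute value at most $\max\{|t|,z\}$.

Use this exceptional event in place of $\{0\notin I_*\}$ in the proof of Theorem 2, and restrict $K^*$ to $K\ge K_1$. Lemma 3 applies to $x$ at all these levels, and (11) still holds. The estimates (12), (13) and the first bound in (14) give

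$$E[\mathrm{BO}(x)^2]\le CK_1^2R_n+z^2\le C_\kappa(\nu+1)^2R_n .$$

For the lower bound, the case $\nu=0$ follows from Lemma 2. For $\nu\ge1$, put $t=\mu\nu/(2n)$. Uniform samples centered at $0$ and at $t$ can be coupled to differ in $\nu/4$ coordinates on average. By Markov's inequality, with probability at least $3/4$ the adversary can turn the second sample into the first. One of the two risks is therefore at least $3t^2/16$. □

Finally, we ask whether the assumption on the noise can be dropped. For unrestricted competitors, a lower bound of this kind is given in [10]. We show that a monotone operation cannot even compete with all other monotone operations. The proof combines stochastic ordering with the second-moment method for sparse mixtures [21].

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for all large $n$. For every monotone operation $T$, there are a symmetric law $F$ with $P(|\xi_1|>z)\le e^{-z}$ and a monotone operation $S$ such that, at $\lambda=0$,*

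$$MSE(T)\ge\frac1{32n},\qquad MSE(S)\le\frac{e^{-c\sqrt{\ln n}}}n .$$

**Proof.** *Construction.* Let $P_0$ have density $e^{-|x|}/2$, and let $b=\lfloor\sqrt{\ln n}/2\rfloor$. For $1\le j\le b^2$, set

$$w_j=P_0\big((2j,2j+1)\big)\asymp e^{-2j},\qquad\pi_j=\tfrac1{10}\sqrt{w_j/n}.$$

Since $w_j\ge cn^{-1/2}$, we have $\pi_j\le w_j$ for large $n$.

Split the indices into $b$ groups of size $b$, and let $A$ contain one index from each group. For each $j\in A$, remove mass $\pi_j$ proportionally from $(2j,2j+1)$ and place it at $2j$. Do the same symmetrically on the negative axis. The resulting law $P_A$ is symmetric and satisfies the stated tail bound.

*Lower bound for $T$.* Let $t=1/(2\sqrt n)$. The square root of the Laplace density has a derivative of $L^2$ norm $1/2$. As in Lemma 2, $P_0^n$ and its shift by $2t$ therefore have total variation distance at most $1/2$. Hence

$$P_0^n(T\ge t)+P_0^n(T<-t)\ge1/2 .$$

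Replacing $T(x)$ by $-T(-x)$ preserves monotonicity and the MSE under symmetric laws. We may thus assume that $P_0^n(T\le-t)\ge1/4$.

Obtain $P_A^+$ from $P_A$ by spreading each atom over the unit interval to its right, proportionally to $P_0$. Then $P_A^+$ stochastically dominates $P_A$, and

$$\frac{\mathrm dP_A^+}{\mathrm dP_0}=1+\sum_{j\in A}h_j,\qquad h_j=\frac{\pi_j}{ew_j}\mathbf 1_{(-2j,-2j+1)}-\frac{\pi_j}{w_j}\mathbf 1_{(-2j-1,-2j)}.$$

The $h_j$ have disjoint supports. Under $P_0$ they have mean $0$ and second moment at most $1/(50n)$.

Let $\bar P$ be the average of $(P_A^+)^n$ over $A$. For independent uniform choices $A,A'$,

$$\int\Big(\frac{\mathrm d\bar P}{\mathrm dP_0^n}\Big)^2\mathrm dP_0^n\le E\big[e^{|A\cap A'|/50}\big]=\Big(1+\frac{e^{1/50}-1}b\Big)^b<1.03 .$$

So the total variation distance between $\bar P$ and $P_0^n$ is at most $\frac12\sqrt{0.03}<1/8$. By monotonicity of $T$, some $A$ satisfies

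$$P_A^n(T\le-t)\ge(P_A^+)^n(T\le-t)\ge1/8 .$$

With $F=P_A$, we get $MSE(T)\ge t^2/8=1/(32n)$.

*Upper bound for $S$.* Define

$$\psi(x)=\sum_{j\in A}w_j^{-1/2}\big(\mathbf 1\{x\ge2j\}-\mathbf 1\{x<-2j\}\big),$$

$$S_0(x)=\sup\Big\{\tau:\sum_i\psi(x_i-\tau)>0\Big\}.$$

Since $\psi$ is non-decreasing and takes both signs, $S_0$ is a monotone operation. Under $P_A$,

$$E[\psi]=\frac b{10\sqrt n},\qquad E[\psi^2]\le C\sum_{j,j'\in A}e^{-|j-j'|}\le Cb,\qquad|\psi|\le Cn^{1/4}.$$

By Bernstein's inequality and symmetry, $\sum_i\psi(\xi_i)$ and $\sum_i\psi(-\xi_i)$ are both positive with probability at least $1-2e^{-cb}$. For $\tau>0$ we have $\psi(x-\tau)\le-\psi(-x)$, so $S_0(\xi)=0$ on this event.

Let $M=x_{(\lceil n/2\rceil)}$, and let $S$ be the projection of $S_0$ onto $[M-\sqrt{b/n},M+\sqrt{b/n}]$. This is a monotone operation. Since $P(\xi_1>z)\le e^{-z}/2$, the binomial Chernoff bound gives

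$$P(|M|>z)\le2\big(1-(1-e^{-z})^2\big)^{n/2}\le2e^{-cn\min(z,z^2)}.$$

Consequently $P(S\ne0)\le4e^{-cb}$ and $E[S^4]\le Cb^2/n^2$. Cauchy–Schwarz gives $E[S^2]\le Cbe^{-cb/2}/n$, which proves the claim. □

## 4. Examples

For $n\ge8$, the proof of the upper bound (9) uses $R_n$ only through $1/J_1\le CR_n$. Thus, for fixed $\kappa$ and large $n$, we have $Var(\mathrm{BO})\asymp R_n\asymp1/J_1$, and the rates can be read from $d$.

A density proportional to $(1-x^2)^{\alpha-1}$ on $(-1,1)$ belongs to some $\mathcal F_\Lambda$ and has $d(v)\asymp v^{1/\alpha}$. The Gaussian law has $d(v)\asymp(\ln(1/v))^{-1/2}$, and the Cauchy law has $d(v)\asymp1/v$. These give the last column of Table 1. The other columns are classical [19].

**Table 1.** Order of the MSE as $n\to\infty$, with $\lambda=0$.

| Noise | Averaging | Midrange | RO | BO and oracle |
|---|---|---|---|---|
| Arcsine ($\alpha=1/2$) | $n^{-1}$ | $n^{-4}$ | $n^{-1}$ | $n^{-4}$ |
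| Uniform ($\alpha=1$) | $n^{-1}$ | $n^{-2}$ | $n^{-1}$ | $n^{-2}$ |
| Parabolic ($\alpha=2$) | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ | $(n\ln n)^{-1}$ |
| Gaussian | $n^{-1}$ | $(\ln n)^{-1}$ | $n^{-1}$ | $n^{-1}$ |
| Cauchy | $\infty$ | $\infty$ | $n^{-1}$ | $n^{-1}$ |

## 5. Conclusion

We have constructed a single non-expansive operation whose MSE is within a constant factor of the oracle for every symmetric log-concave noise and, for large $n$, on each class $\mathcal F_\Lambda$. Under uniform errors with $\lambda\le\mu/6$, it improves on RO for every ensemble size and attains the optimal order, with or without outliers. No monotone operation has the same guarantee for all symmetric noise.

Our results are theoretical. Like the analysis of RO, they assume independent and identically distributed errors, and they leave the common bias unchanged. The constants have not been evaluated, and the barrier intervals act only when $n\ge8\kappa$. The performance of BO with small ensembles of deep critics remains to be tested.
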